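# FASTER STRONGLY POLYNOMIAL PARALLEL ALGORITHMS FOR MINIMUM COST FLOW IN DENSE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orlin's algorithm solves the minimum cost flow problem on n nodes and m arcs, m′ of them capacitated, by O((n + m′) log n) successive shortest path computations. This gives a parallel time of Õ(n + m′), and Orlin conjectured that a randomized algorithm can achieve Õ(n). For networks without parallel arcs, we replace m′ by a parameter κ ≤ 2m′: the number of different orders of magnitude among the finite capacities at a node, summed over the nodes.

For arbitrary real data, our randomized strongly polynomial algorithm takes expected time Õ(n + κ) on polynomially many processors. It can also be run in expected time Õ((n + κ)√n) with expected work Õ((n + κ)n²). When m = Θ(n²), this work is within logarithmic factors of Orlin's sequential bound, or below it. A second algorithm takes expected time Õ(n log(nC)) on polynomially many processors, for real capacities and supplies and integer costs of absolute value at most C.

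The conjecture therefore holds if the finite capacities are within a polynomial factor of one another, and also if the costs are polynomially bounded integers. We do not settle it when both are unrestricted, and we do not lower the worst-case sequential bound.

## 1. Introduction

Tardos [1985] gave the first strongly polynomial algorithm for the minimum cost flow problem. Galil and Tardos [1988] reduced the problem to O(n² log n) shortest path computations, and Orlin [1989] reduced it to O((n + m′) log n). For polynomially bounded integer data there are now much faster methods, beginning with that of Chen et al. [2022], but their running times grow with the length of the numbers.

Each shortest path computation in Orlin's algorithm needs the result of the previous one, so their number determines the parallel time. He noted that the fully capacitated problem takes O(m log³ n) time on n³ processors, and conjectured that randomization should give n times a power of log n. Polylogarithmic time is not expected, since maximum flow is already P-complete (Goldschlager, Shaw and Staples [1982]).

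We know of no later improvement of this time bound. Recent papers have instead lowered the *work*, that is, the total number of operations. Karczmarz, Nadara and Sokołowski [2026] gave a shortest path algorithm with sublinear time and nearly linear work on dense graphs, and applied it to minimum cost flows. Karczmarz and Pilarski [2026] obtained Õ(m) time with Õ(nm) work for the special case of maximum flow. Throughout, Õ hides powers of log n.

Call ⌊log_n u⌋ the *magnitude* of a finite capacity u. Let κ be the number of pairs (i, k) such that node i is an end of an arc of magnitude k. If R is the ratio of the largest finite capacity to the smallest, then

κ ≤ 2m′ and κ ≤ n(2 + log_n R).

The parameter κ does not depend on the costs or the supplies. Figure 1 compares our bounds with the earlier ones.

| # | Due to | Costs | Time | Work |
|---|---|---|---|---|
| 1 | Orlin, with Dijkstra's algorithm | real | Õ((n + m′)n) | Õ((n + m′)m) |
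| 2 | Orlin, with repeated squaring | real | Õ(n + m′) | Õ((n + m′)n³) |
| 3 | Karczmarz, Nadara and Sokołowski | real | Õ((n + m′)n^{1−ε}) | Õ((n + m′)(m + n^{2−ε})) |
| 4 | Theorem 2(a) | real | Õ(n + κ) | polynomial |
| 5 | Theorem 2(b) | real | Õ((n + κ)√n) | Õ((n + κ)n²) |
| 6 | Theorem 3 | integers in [−C, C] | Õ(n log(nC)) | polynomial in n and log C |

*Capacities and supplies are arbitrary reals in every row. In row 3, ε is a small positive constant. Rows 4–6 are expected bounds for networks without parallel arcs.*

FIGURE 1. PARALLEL ALGORITHMS FOR THE MINIMUM COST FLOW PROBLEM

Consider a fully capacitated network with m = Θ(n²).

- With no restriction on the data, row 5 keeps Orlin's Õ(n⁴) work and lowers the time from Õ(n^{3−ε}) to Õ(n^{5/2}).
- If R is polynomial in n, row 4 lowers the best time from Õ(n²) to Õ(n). Row 5 then gives Õ(n^{3/2}) time with Õ(n³) work, which improves rows 1–3 in both measures.
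- If the costs are polynomially bounded integers, row 6 gives Õ(n) time for all capacities.

For networks with m = O(n) our bounds give no improvement.

Our algorithms replace a long run of augmentations by one flow problem with small integer data. Dadush, Orlin, Sidford and Végh [2025] reduce real maximum flow problems to such problems, posed on the few nodes that matter at the current scale. Our outer scaling loop follows their scheme and Orlin's.

Two further ingredients limit the number of small problems. The first handles real costs. We guess the optimum potentials from a random spanning tree and jump to the first scale at which the guess fails. The analysis uses the sampling argument of Karger, Klein and Tarjan [1995]. The second handles real capacities. We run the cutting plane method of Vaidya [1996] on the potentials, and do not restart it when nodes are contracted. Lee, Sidford and Wong [2015] used cutting planes for strongly polynomial submodular minimization, and Ene and Nguyen [2026] avoid restarts in that setting.

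Section 2 describes the model and the results that we quote. Sections 3 and 4 give the notation and the optimality conditions. Section 5 treats real costs with small capacities and supplies. Section 6 uses this as a subroutine for arbitrary real data. Section 7 treats integer costs, and Section 8 lists open questions.

## 2. On Strongly Polynomial Parallel Algorithms

We use a randomized parallel random access machine. In one step a processor can add, subtract or compare numbers derived from the input, or perform a usual operation on integers of O(log n) bits. Thus the input is handled only by the operations that Orlin permits. Multiplying a real number by an integer of size n^{O(1)} takes O(log n) additions. A quotient ⌊a/a′⌋ of size n^{O(1)} is found by binary search. The stored real numbers are integer combinations of the input numbers, at most n^{O(1)} times as large as the largest of them. For rational input they therefore have polynomial length.

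A *small problem* is a minimum cost flow problem with O(n) nodes and O(n²) arcs whose costs, finite capacities and supplies are integers of size n^{O(1)}. To *solve* it is to find an integral optimum flow and integral optimum potentials, or to show that it is infeasible.

**Fact 1** (Karp, Upfal and Wigderson [1986]; Mulmuley, Vazirani and Vazirani [1987]). *A small problem can be solved in expected time Õ(1) on polynomially many processors.*

These papers solve weighted matching with weights given in unary. A small problem reduces to it in the standard way, after the arcs are split into arcs of unit capacity.

**Fact 2** (van den Brand, Gholizadeh, Jiang and de Vos [2025]). *A small problem with O(1) arcs between any two nodes can be solved in expected time Õ(√n) with expected work Õ(n²).*

In both cases, potentials are shortest path distances in the residual network, and finding them is another small problem. Feasibility is decided by adding artificial arcs. Every answer can be checked against the optimality conditions, so we may assume that it is correct.

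Section 7 also uses the following result.

**Fact 3** (Vaidya [1996]; for (i) see also Anstreicher [1999]). *The volumetric cutting plane method in dimension at most n maintains a polytope Q with O(n) inequalities. Initially Q has radius n^{O(1)} and contains a prescribed cube of radius n^{O(1)}. At each query the method presents a point z in Q and receives a nonzero vector a. Let H be the Hessian at z of the logarithmic barrier of Q, and let w(a) = (aᵀH⁻¹a)^{1/2}.*

*(i) There is a known ρ = n^{O(1)}, ρ ≥ 1, such that at each query |a·(π − z)| ≤ ρw(a) for all a and all π in Q.*

*(ii) On receiving a, the method adds an inequality a·(π − z) ≤ γw(a) with γ ≥ 1. It otherwise changes Q only by dropping inequalities.*

*(iii) For η = n^{−O(1)}, the volume of Q falls below that of a cube of radius η within O(n log n) iterations.*

An iteration consists of O(1) products and inversions of matrices of order O(n), which take Õ(1) time on polynomially many processors (Csanky [1976]). In our application Q always contains a cube of radius n^{−O(1)}, so the iterates can as usual be rounded to O(log n) bits. The method never handles the capacities or supplies.

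## 3. Notations and Definitions

Let G = (N, A) be a directed network with N = {1, …, n} and n ≥ 2. Arc e has a real cost c_e and a capacity u_e ∈ (0, ∞]. Node i has a real supply b(i), and the supplies sum to zero. The problem is

minimize Σ_e c_e x_e,  (1a)

subject to Σ_{e leaves i} x_e − Σ_{e enters i} x_e = b(i) for all i ∈ N,  (1b)

0 ≤ x_e ≤ u_e for all e ∈ A.  (1c)

Arc e is *at a bound* if x_e = 0 or x_e = u_e, and is *interior* otherwise. We write b(S) for the total supply of a set S. An arc e = (i, j) gives a *residual arc* (i, j) of cost c_e if x_e < u_e, and a residual arc (j, i) of cost −c_e if x_e > 0.

**Assumption 1.** The uncapacitated arcs form a strongly connected graph on N with no negative cycle.

**Assumption 2** (Nondegeneracy). If S is a nonempty proper subset of N and every arc between S and N∖S is at a bound, then the net flow out of S differs from b(S).

**Assumption 3.** There are no loops, and at most two arcs lead from any node to any other. In particular m ≤ 2n².

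Any network without loops or parallel arcs can be brought to this form. We first test for a negative cycle of uncapacitated arcs by the Floyd–Warshall algorithm, in O(n) time and O(n³) work. If there is one, the problem has no optimum. Otherwise we join node 1 to every other node, in both directions, by uncapacitated arcs of cost 1 + n·max|c_e|. An optimum flow uses these arcs only if the original problem is infeasible.

For Assumption 2, we add δ to b(1), …, b(n − 1) and subtract (n − 1)δ from b(n), where δ > 0 is infinitesimal. Supplies and flows are then stored as pairs and compared lexicographically. All our arguments about them are valid over any ordered field. Setting δ = 0 in the final flow gives an optimum flow for the original supplies.

Assumption 2 does not involve the costs. It implies that the interior arcs of any feasible flow connect all the nodes.

## 4. Optimality Conditions

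For node potentials π, the *reduced cost* of e = (i, j) is c^π_e = c_e − π(i) + π(j). For θ ≥ 0, we call π *θ-optimal* if some feasible flow x satisfies

c^π_e > θ ⟹ x_e = 0, and c^π_e < −θ ⟹ x_e = u_e.  (2)

By linear programming duality, the 0-optimal potentials are the optimum solutions of the dual problem

maximize Σ_i b(i)π(i) − Σ_{e: u_e<∞} u_e·max(0, −c^π_e), subject to c^π_e ≥ 0 whenever u_e = ∞.  (3)

Moreover, if x is any optimum flow, then π is optimum exactly when all residual arcs of x have nonnegative reduced cost.

The next three lemmas are variants of standard facts that underlie the algorithms of Tardos and Orlin. We prove them in the forms that we need.

**Lemma 1.** *Suppose that Assumption 2 holds, π is θ-optimal and π\* is optimum. Then any two entries of π − π\* differ by at most (n − 1)θ. In particular, the optimum potentials are unique up to an additive constant.*

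**Proof.** Let x satisfy (2), and let x\* be an optimum flow. If the claim fails, two consecutive values of π − π\* differ by more than θ. Let S be the set of nodes above this gap.

An arc e leaving S has c^{π\*}_e > c^π_e + θ. So either c^{π\*}_e > 0 and x\*_e = 0, or c^π_e < −θ and x_e = u_e. In both cases x\*_e ≤ x_e. Similarly, an arc entering S has x\*_e = u_e or x_e = 0, and so x\*_e ≥ x_e.

Both flows send a net amount b(S) out of S, so all these inequalities are equalities. Then every arc of the cut is at a bound, contrary to Assumption 2. ■

**Lemma 2.** *Consider two problems with the same arcs, the same costs and the same uncapacitated arcs, and with data (b, u) and (b′, u′). Zero capacities are allowed. Suppose that both have optimum flows, and let*

Z ≥ Σ_i |b(i) − b′(i)| + Σ_{e: u_e<∞} |u_e − u′_e|.

*For every optimum flow y of the second problem there is an optimum flow x of the first with |x_e − y_e| ≤ Z for all e.*

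**Proof.** Choose an optimum x that minimizes Σ|x_e − y_e|. Decompose x − y into simple paths and cycles that agree with it in sign on every arc. The paths have total value at most Σ|b(i) − b′(i)|.

Call e *blocked* if x_e > y_e = u′_e or y_e > x_e = u_e. Suppose that a cycle of the decomposition has no blocked arc. A small multiple of it can be added to y, so its cost is nonnegative. A small multiple can also be subtracted from x. This gives an optimum flow closer to y, a contradiction.

So every cycle contains a blocked arc. A blocked arc has |x_e − y_e| ≤ |u_e − u′_e|. Hence the cycles have total value at most Σ|u_e − u′_e|. ■

**Lemma 3.** *Let x be an optimum flow. The set of optimum potentials is unchanged if, to each of any number of arcs e = (i, j), we apply one of the following operations.*

*(a) If x_e < u_e, make e uncapacitated.*

*(b) If x_e > 0 and u_e < ∞, replace e by an uncapacitated arc (j, i) of cost −c_e, subtract u_e from b(i), and add u_e to b(j).*

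*(c) If 0 < x_e < u_e, make e uncapacitated and add an uncapacitated arc (j, i) of cost −c_e.*

**Proof.** Put u_e − x_e on the new arc in (b) and zero on the new arc in (c), and keep x elsewhere. This gives a feasible flow x′ of the new problem. Apart from repetitions, x and x′ have the same residual arcs with the same costs. So x′ is optimum, and the two problems have the same optimum potentials. ■

## 5. Cost Scaling with a Random Spanning Tree

In this section the network has r nodes and M arcs, where 2 ≤ r ≤ n and M = O(r²). It is feasible and satisfies Assumption 2. Its capacities and supplies are integers of size n^{O(1)}, and its costs are arbitrary reals. Let π\* be optimum and put s_e = c^{π\*}_e. By Lemma 1, the numbers s_e depend only on the input.

Cost scaling discovers the arcs in decreasing order of |s_e|, possibly one at a time. We avoid visiting all M scales by guessing a spanning tree on which s vanishes. Feasibility tests locate the largest scale at which the guess is wrong, and we perform one scaling step there. The algorithm is given in Figure 2.

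```
algorithm RANDOM-TREE;
begin
    put the arcs in a uniformly random order;
    E := the set of all arcs;  L := 12r²M;
    loop
        F := the spanning tree of E chosen greedily in the random order;
        φ := potentials that give every arc of F reduced cost zero;
        θ := the least number ≥ 0 for which φ is θ-optimal;
        if θ = 0 then return a flow that satisfies (2) with φ;
        ε := θ/L;
        for each arc e do
            c′(e) := the point of [−2rθ, 2rθ] nearest to c^φ(e);
            ĉ(e) := ⌊c′(e)/ε⌋;
        p := optimum potentials of the small problem with costs ĉ;
        a(e) := |ĉ^p(e)| for each arc e;
        choose an integer t in [3rM, 6rM] with |a(e) − t| > r for all e;
        E := {e : a(e) < t};
    end loop;
end;
```

FIGURE 2. THE ALGORITHM FOR REAL COSTS AND SMALL CAPACITIES AND SUPPLIES

The set E is used only to choose F. All flow problems are solved on the whole network.

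The value θ is zero or one of the numbers |c^φ_e|. Testing a candidate means fixing some arcs at bounds and checking feasibility, which is a small problem. So binary search finds θ with O(log n) small problems. The integer t exists because the interval holds 3rM + 1 integers and each arc excludes at most 2r + 1 ≤ 3r of them.

**Lemma 4.** *At all times E = {e : |s_e| < τ} for some τ ∈ (0, ∞]. Every iteration but the last decreases τ and removes an arc of F from E.*

**Proof.** Initially τ = ∞. A set of the stated form contains the interior arcs of an optimum flow. It is therefore connected, and F exists.

Consider an iteration with θ > 0. By Lemma 1, the entries of ψ = π\* − φ differ by at most (r − 1)θ. Let s′ be the reduced costs of c′ with respect to ψ. If c′_e = c^φ_e, then s′_e = s_e. Otherwise s′_e and s_e have the same sign, and both exceed θ in absolute value. Hence ψ is optimum for the costs c′.

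Since |c′_e − εĉ_e| < ε, the potentials εp are ε-optimal for c′. Lemma 1 gives

|εĉ^p_e − s′_e| ≤ ε + (r − 1)ε = rε.

By the choice of t, we have a(e) < t exactly when |s′_e| < tε. As tε ≤ θ/(2r) < θ, this holds exactly when |s_e| < tε. So the new set E has the stated form, with τ = tε.

Let σ = max{|s_e| : e ∈ F}, which is less than the old τ. Summing along paths of F shows that the entries of ψ differ by at most (r − 1)σ. An optimum flow then shows that φ is (r − 1)σ-optimal, so θ ≤ (r − 1)σ. Therefore tε < σ, which proves the second statement. ■

**Lemma 5.** *The expected number of iterations is at most 1 + (r − 1)(1 + ln M).*

**Proof.** Number the arcs e_1, …, e_M by nonincreasing |s_e|, independently of the random order. Let E_k = {e_k, …, e_M}, and let F_k be the greedy spanning forest of E_k. If e_k ∉ F_k, then F_{k+1} = F_k. By Lemma 4, every iteration but the last moves from some E_k to a later one with a different forest. So it suffices to bound the number of k with e_k ∈ F_k.

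For the analysis, generate the order by independent uniform weights in [0, 1]. Let q_k(λ) be the probability that the ends of e_k are not connected by the arcs of E_{k+1} of weight less than λ. Then

Pr[e_k ∈ F_k] = ∫₀¹ q_k(λ) dλ.

Fix λ, and insert the arcs of weight less than λ in the order e_M, …, e_1. Arc e_k is inserted and joins two components with probability λq_k(λ). At most r − 1 arcs do so. Hence Σ_k q_k(λ) ≤ min(M, (r − 1)/λ), and the integral of this bound is at most (r − 1)(1 + ln M). ■

Sorting, minimum spanning trees and sums along tree paths take Õ(1) time and Õ(M) work. A flow returned with θ = 0 is optimum. We have proved the following.

**Theorem 1.** *Consider a feasible network with r ≤ n nodes and O(r²) arcs that satisfies Assumption 2, and has real costs and integer capacities and supplies of size n^{O(1)}. RANDOM-TREE finds an optimum flow by solving an expected O(r log² n) small problems. Its other steps take expected time Õ(r) and expected work Õ(r³).* ■

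## 6. The Strongly Polynomial Algorithm

We now allow all the data to be real. We scale the capacities and supplies, and carry out each phase by one call of RANDOM-TREE. By Theorem 1, the number of small problems in a phase is governed by the number of nodes involved, however many arcs become saturated.

### 6.1. Contraction

The algorithm maintains a *working problem* with the same optimum potentials as the original one. It consists of:

- supplies β;
- a set U of original capacitated arcs;
- for all i ≠ j, an uncapacitated *table arc* (i, j) of cost d(i, j).

The matrix d satisfies the triangle inequality, and d(i, i) = 0. Initially it holds the shortest path distances along uncapacitated arcs. Replacing uncapacitated arcs by their distance table does not change the dual problem (3).

Nodes i and j are in the same *block* if d(i, j) + d(j, i) = 0. This is an equivalence relation. Within a block, π(i) − π(j) = d(i, j) for every π that is feasible in (3). So moving supply within a block adds a constant to the dual objective and preserves the optimum potentials. We keep the whole supply of each block at its lowest numbered node. This is our form of Orlin's contraction.

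### 6.2. The Algorithm

Let P = 18n⁵. A phase begins by computing

Δ = max({|β(i)| : i ∈ N} ∪ {u_e : e ∈ U}), ε = Δ/P, Z = 3n²ε.

Suppose that Δ > 0. An arc of U is *active* if u_e ≥ ε. A node is a *terminal* if it is an end of an active arc or if |β(i)| ≥ ε. Let T be the set of terminals and r = |T|. Since the supplies sum to zero, r ≥ 2.

The *rounded problem* has capacities u′_e = ε⌊u_e/ε⌋ on U. To define its supplies, fix a terminal i₀ and put

β′(i) = ε(⌊β(i)/ε⌋ + 1/r) for i ∈ T∖{i₀}, and β′(i) = 0 for i ∉ T.

The value β′(i₀) is chosen to make the total zero. The algorithm is given in Figure 3.

```
algorithm STRONGLY-POLYNOMIAL;
begin
    form the initial working problem, and gather the supply of each block;
    while Δ > 0 do
    begin
        y := an optimum flow of the rounded problem (Lemma 6);
        for each table arc with y > Z do apply operation (c) of Lemma 3;
        for each e in U with u(e) > 2Z do
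        begin
            if y(e) ≤ Z then apply operation (a)
            else if y(e) ≥ u(e) − Z then apply operation (b)
            else apply operation (c);
            remove e from U;
        end;
        d := the distances along the old and new uncapacitated arcs;
        gather the supply of each block at its lowest numbered node;
    end;
    return π(i) := d(i, 1) for all i;
end;
```

FIGURE 3. THE ALGORITHM FOR ARBITRARY REAL DATA

### 6.3. Accuracy and Complexity of the Algorithm

**Lemma 6.** *One call of RANDOM-TREE on r nodes finds an optimum flow y of the rounded problem, and y is zero on every arc that has an end outside T.*

**Proof.** A node outside T has supply zero, and its only arcs of positive capacity are table arcs. By the triangle inequality, flow can bypass it at no extra cost. So we may restrict the problem to T, where the table arcs make it feasible.

The table has no negative cycle. Hence some optimum flow is at most Σ|β′(i)| + Σ_{e∈U} u′_e on every arc. Give every table arc, as its capacity, the least multiple of ε above this amount. This does not change the optimum value.

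Now measure flow in units of ε/r. All capacities and supplies become integers of size n^{O(1)}. The capacities are multiples of r. Every supply, including that of i₀, is congruent to 1 modulo r. So the supply of a nonempty proper subset of T is not a multiple of r, and Assumption 2 holds. Theorem 1 applies. ■

**Lemma 7.** *A phase preserves the optimum potentials of the working problem, and divides Δ by at least n.*

**Proof.** Rounding changes each capacity by at most ε. It changes each supply other than β(i₀) by at most ε, and therefore changes β(i₀) by at most (n − 1)ε. The total change is at most (m + 2n)ε ≤ Z. By Lemma 2, the working problem has an optimum flow x with |x_e − y_e| ≤ Z on all arcs.

When operation (a) is applied, x_e ≤ 2Z < u_e. When (b) is applied, x_e ≥ u_e − 2Z > 0. When (c) is applied, 0 < x_e < u_e. Lemma 3 and Section 6.1 give the first claim.

Let x′ be the flow constructed in the proof of Lemma 3. The ends of an arc treated by (c) lie in the same new block. Every other arc carries at most 2Z in x′, because it is one of the following:

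- a table arc with y ≤ Z;
- an arc produced by (a) or (b);
- an arc that remains in U, whose capacity is at most 2Z.

There are at most n² + m ≤ 3n² such arcs. So the supply of each new block is at most 6n²Z = Δ/n in absolute value. The capacities that remain in U are at most 2Z ≤ Δ/n. ■

**Lemma 8.** *The sum of the numbers of terminals over all phases is O(n + κ).*

**Proof.** Note that P ≤ n^{10}. If an arc of magnitude k is active, then n^k ≤ Δ < n^{k+11}. By Lemma 7 this holds in at most 11 phases. So there are at most 11κ pairs (node, phase) in which the node is an end of an active arc.

Call a maximal run of phases during which a given block exists with the same supply q a *period* of that block. Throughout the period |q| ≤ Δ. The supply makes a node a terminal only when Δ ≤ P|q|, and so in at most 11 phases of the period.

At most n periods begin with the first phase, and at most n − 1 begin with a merger of blocks. Any other period begins because operation (b) changed the supply of the block. That block contained an end of an active arc, so there are at most 11κ such periods. The total number of terminals is at most 11κ + 11(2n + 11κ). ■

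Every phase has a terminal, so the algorithm stops. At that point U is empty and β = 0, so every feasible solution of (3) is optimum. The triangle inequality shows that π(i) = d(i, 1) is feasible. By Lemma 7, it is optimum for the original problem.

All the new uncapacitated arcs of a phase have both ends in T. To update d, we enter their costs in the matrix and perform the Floyd–Warshall steps for the r pivots in T. This takes O(r) time and O(rn²) work. The remaining steps outside RANDOM-TREE take Õ(1) time and Õ(n²) work per phase.

By Theorem 1 and Lemma 8, the algorithm therefore solves an expected O((n + κ) log² n) small problems. Its other steps take expected time Õ(n + κ) and expected work Õ((n + κ)n²).

### 6.4. Recovery of the Arc Flows

Optimum potentials are usually turned into an optimum flow by a maximum flow computation. The known parallel algorithms for that step would take Õ(m) time. We use instead the isolation technique of Mulmuley, Vazirani and Vazirani [1987], which Daitch and Spielman [2008] applied to flows.

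**Lemma 9.** *Suppose that optimum potentials π\* are known. An optimum flow can be found by computing optimum potentials for an expected number of at most two further problems. These have the same capacities and supplies, have integer costs of size n^{O(1)}, and satisfy Assumptions 1–3. The other steps take expected time Õ(1) and expected work Õ(n²).*

**Proof.** Let g_e ∈ {−1, 0, 1} be the sign of c^{π\*}_e. Choose h_e independently and uniformly from {1, …, 4m}, and use the costs

c̃_e = (4mn + 1)g_e + h_e.

Uncapacitated arcs have g_e ≥ 0, so Assumption 1 still holds.

By (2), the optimum flows for c are exactly the optimum flows for g. Any other feasible flow has a simple residual cycle of g-cost at most −1, and this cycle has negative c̃-cost. So every optimum flow for c̃ is optimum for c.

Fix all the random choices except h_e. If x is optimum for one value of h_e and x′ is optimum for a larger value, then x′_e ≤ x_e. Hence at most one value of h_e admits optimum flows with both x_e = 0 and x_e > 0. Likewise, at most one admits both x_e = u_e and x_e < u_e. So with probability at least 1/2, all optimum flows have the same arcs at the same bounds. The optimum is then unique, for otherwise we could follow the line through two optimum flows until a further arc reached a bound.

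Suppose that the optimum flow is unique, and let π̃ be optimum potentials for c̃. The interior arcs contain a spanning tree and have reduced cost zero. Any other arc of reduced cost zero would close a cycle of cost zero with this tree. Flow could be sent around that cycle in at least one direction, contrary to uniqueness. So the arcs of reduced cost zero form a spanning tree.

We test for this property and repeat the experiment if it fails. When it holds, (2) determines the flow outside the tree, and sums over subtrees determine the rest. ■

The problems of Lemma 9 have the same κ as the original one. Facts 1 and 2 now give our main result.

**Theorem 2.** *On a network without parallel arcs, the minimum cost flow problem with arbitrary real costs, capacities and supplies reduces to an expected O((n + κ) log² n) small problems. The resulting randomized strongly polynomial algorithm is always correct, and can be run*

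*(a) in expected time Õ(n + κ) on polynomially many processors, or*

*(b) in expected time Õ((n + κ)√n) with expected work Õ((n + κ)n²).* ■

**Corollary 1.** *If in addition the ratio R of the finite capacities satisfies log R = (log n)^{O(1)}, then the problem can be solved in expected time Õ(n) on polynomially many processors. It can also be solved in expected time Õ(n^{3/2}) with expected work Õ(n³).* ■

### 6.5. A Difficult Example

The term κ cannot be dropped from the analysis of this algorithm. Number the unordered pairs of nodes, and join the k-th pair by two opposite arcs of capacity n^{20k}. No two pairs are active in the same phase, and an arc leaves U only when it is active. So there are at least n(n − 1)/2 phases. The next section avoids visiting the magnitudes one at a time, provided that the costs are integers.

## 7. Arbitrary Capacities with Integer Costs

Let the costs be integers of absolute value at most C ≥ 1. Normalize potentials by π(1) = 0. The optimum potentials π\* are unique by Lemma 1. They are integral, because the arcs of reduced cost zero connect all the nodes.

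We first reduce to the case

|c_e| ≤ 2n² for all e, and |π\*(i) − π\*(j)| ≤ n² for all i, j.  (4)

Let c^{(k)} = ⌈c/n^k⌉, and let K be least with n^K > max|c_e|. Rounding up preserves Assumption 1. We solve the problems with costs c^{(K)}, …, c^{(0)} in turn. The zero potentials are 1-optimal for c^{(K)}. If π is optimum for c^{(k+1)}, then nπ is n-optimal for c^{(k)}.

Thus each stage starts with integral n-optimal potentials, and we pass to the corresponding reduced costs. Lemma 1 gives the second part of (4). We then move each cost to the nearest point of [−2n², 2n²]. This preserves the sign of every reduced cost at π\*, so π\* remains optimum and Assumption 1 still holds. There are O(log(nC)/log n) stages, each satisfying (4).

Within a stage we locate π\* by cutting planes. The next lemma supplies them. It goes directly to the largest scale of flow at which a given guess is wrong.

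**Lemma 10.** *Suppose that (4) holds and that N is partitioned into at least two classes. Each node i has a representative ī, common to its class, and the integer o(i) = π\*(i) − π\*(ī) is known. Let p be any potentials with p(i) − p(ī) = o(i) for all i. With at most one small problem and Õ(1) further time, we can find nodes i and j in different classes such that*

π\*(i) − π\*(j) ≤ p(i) − p(j).  (5)

**Proof.** If an uncapacitated arc e = (i, j) has c^p_e < 0, then c^p_e < c^{π\*}_e. So (5) holds strictly, and i and j are in different classes. Assume that there is no such arc.

Put x̂_e = u_e if c^p_e < 0, and x̂_e = 0 otherwise. Each arc gives exactly one residual arc of x̂, with capacity u_e and nonnegative reduced cost at p. Form a network G′ from these residual arcs by shrinking each class to a node and discarding the loops. A residual arc (i, j) of cost γ gets the integer cost γ − o(i) + o(j). The supply β(S) of a class S is b(S) minus the net flow of x̂ out of S. By Assumption 2, Δ = max|β(S)| is positive.

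Give each class the potential π\*(ī) of its representative. Every arc of G′ then has its original reduced cost at π\*. If x\* is an optimum flow in G, the values |x\*_e − x̂_e| form a feasible flow in G′ that satisfies (2) with these potentials and θ = 0. So these potentials are optimum for G′.

The potentials p show that G′ has no negative cycle. It therefore has an acyclic optimum flow, which is at most nΔ on every arc. Lower all finite capacities above nΔ to nΔ. An optimum flow of the resulting problem is still optimum for G′.

Let ε = Δ/(13n⁴) and Z = 3n²ε. Round the finite capacities, and all supplies but one, down to multiples of ε. Choose the last supply to make the total zero. In units of ε this is a small problem, and it is feasible by Assumption 1. Let y be an optimum flow for it. By Lemma 2, G′ has an optimum flow x within Z of y on every arc.

Some arc at a class with |β(S)| = Δ has x ≥ Δ/m > 2Z, and hence y > Z. Take any arc with y > Z, and let it come from the residual arc (j, i). It has x > 0, so its reduced cost at π\* is at most zero. Its reduced cost at p is at least zero. Subtracting the two gives (5). ■

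We run the method of Fact 3 on the coordinates π(2), …, π(n), starting from a polytope that contains the cube of radius 2n² about the origin. Let χ_i be the i-th unit vector, with χ_1 = 0, and put z(1) = 0. Let η = 1/(12ρ). Each query is answered as in Figure 4.

```
procedure ANSWER(z);
begin
    call a pair {i, j} thin if w(χ(i) − χ(j)) < 1/(2ρ);
    the classes are the connected components of the graph of thin pairs;
    choose a representative ī in each class;
    for each thin pair, round z(i) − z(j) to the nearest integer;
    o(i) := the sum of these integers along a path of thin pairs from i to ī;
    if there is one class then stop, and output o(i) − o(1) for all i;
    if |z(i) − z(ī) − o(i)| > 2η for some i then
        return χ(i) − χ(ī), multiplied by the sign of z(i) − z(ī) − o(i);
    p(i) := z(ī) + o(i) for all i;
    find i and j by Lemma 10, and return χ(i) − χ(j);
end;
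```

FIGURE 4. ANSWERING A QUERY OF THE CUTTING PLANE METHOD

The classes take the place of contraction. The polytope keeps its full dimension, so the method is never restarted.

**Lemma 11.** *The polytope Q always contains the cube B of radius η about π\*. The procedure stops within O(n log n) iterations and outputs π\*.*

**Proof.** Initially B ⊆ Q by (4). Suppose that B ⊆ Q at a query. For a thin pair, Fact 3(i) shows that z(i) − z(j) differs from the integer π\*(i) − π\*(j) by less than 1/2. So o(i) = π\*(i) − π\*(ī) for all i. In particular, if the procedure stops, its output is π\*.

Otherwise it returns a vector a, and a·π ≤ a·π\* + 2η for all π in B.

If a comes from the first return statement, then a·π\* < a·z − 2η. Hence a·(π − z) < 0 on B.

If a comes from the second, then p is within 2η of z in every coordinate. By (5), a·π\* ≤ a·p ≤ a·z + 4η. The nodes i and j are in different classes, so they do not form a thin pair. Hence on B we have

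a·(π − z) ≤ 6η = 1/(2ρ) ≤ w(a).

In both cases, the inequality added according to Fact 3(ii) holds on B. So B ⊆ Q throughout, and Fact 3(iii) bounds the number of iterations. ■

An iteration needs at most one small problem and Õ(1) further time. Over all stages there are O(n log(nC)) iterations. We recover the flow by Lemma 9, using the present algorithm for the further problems. Fact 1 gives the following.

**Theorem 3.** *On a network without parallel arcs, suppose that the costs are integers of absolute value at most C ≥ 1, and that the capacities and supplies are arbitrary reals. Then the minimum cost flow problem reduces to an expected O(n log(nC)) small problems. It can be solved in expected time Õ(n log(nC)) on polynomially many processors. In particular, the expected time is Õ(n) when log C = (log n)^{O(1)}.* ■

## 8. Future Directions

**The Remaining Case of the Conjecture.** Corollary 1 and Theorem 3 prove Orlin's conjecture when either the capacities or the costs are restricted. With unrestricted real costs and κ = Θ(n²), our best time bound is Õ(n²), the same as his. Using the method of Section 7 for the flow problems inside that of Section 5 multiplies the two iteration counts, since the cutting plane method starts afresh for each tree. A proof of the full conjecture along these lines would have to reuse its work from one tree to the next.

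**Processor Utilization.** Fact 1 uses a large polynomial number of processors, while Fact 2 costs a factor √n in time. Theorem 2 is a reduction, so it benefits from any better parallel algorithm for small problems. It would also be useful to replace the factor n² in its work bound by m. For this, the distance table would have to be represented sparsely.
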